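# The attainable efficiency bound in quadruply robust mediation analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Zhang (2026) added a fourth scenario to the three under which natural effects can be estimated by multiply robust methods. We ask how precisely the mediation functional can be estimated in that scenario. We compute the semiparametric information bound and show that it generally cannot be attained uniformly, although root-$N$ inference is possible. Suppose there are $k$ continuous covariates, the propensity score has Hölder smoothness $\alpha$, and the conditional law of mediators and outcome has smoothness $\gamma$. The local minimax variance equals the information bound if $\alpha+\gamma\ge k/2$, and a second explicit constant otherwise. The ratio of the two is unbounded. We construct an estimator that attains the second constant without smoothness and remains uniformly valid under all four scenarios. Its variance can be smaller than that of the existing estimator by an arbitrarily large factor.

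## 1 Introduction

Natural direct and indirect effects depend on a cross-world mean, and estimating this mean involves several nuisance functions. A multiply robust estimator remains valid when the working models are correct in any one of several combinations.

Such estimators are usually shown to be efficient when every working model is correct. Their purpose, however, is to work when some models are wrong. Qi and Zhang (2026) found a new combination, in which the propensity score and the outcome regression may both be misspecified. We determine the best precision that is possible under this combination.

**Problem setup.** We observe $N$ independent copies of $W=(Y,A,X,M)$. Here $A$ is a binary treatment, $M\in\mathbb R^{d_2}$ contains the mediators, and $X=(1,Z^\top)^\top$ with $Z\in[-1,1]^k$ and $k\ge1$. The dimensions are fixed. Untreated outcomes play no role below, so we set $Y=0$ when $A=0$. Put $S=(X^\top,M^\top)^\top$ and
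$$\pi(X)=P(A=1\mid X),\qquad p(S)=P(A=1\mid S),\qquad q(S)=\frac1{r(S)}=\frac{f(M\mid A=0,X)}{f(M\mid A=1,X)}.$$
Let $\mu(S)$ and $\sigma^2(S)$ be the mean and variance of $Y$ given $(A=1,S)$. Define
$$m(X)=E[M\mid A=0,X],\qquad \tau(X)=E[\mu(S)\mid A=0,X],\qquad\theta=E[\tau(X)].$$
Under the usual identification conditions, $\theta=E[Y(1,M(0))]$.

The model $\mathcal M_{\rm MQR}$ of Qi and Zhang is the union of four scenarios:

- $\mathcal M_a$: $\pi$ is logistic and $\mu$ is linear.
- $\mathcal M_b'$: $\mu$ and $\tau$ are linear.
- $\mathcal M_c''$: $\pi$ is logistic and $q$ is log-linear.
- $\mathcal M_d'$: $q=q_\beta:=\exp(\beta^\top S)$, $m=\Phi^\top X$ and $\tau=t^\top X$.

We collect the coefficients of the fourth scenario in a vector $\eta=(\beta,\Phi,t)$.

**Assumption 1 (Basic assumptions).** For a constant $B>2$, we have $|Y|+|M|\le B$, $\pi\in[B^{-1},1-B^{-1}]$, $q\in[B^{-1},B]$, $E[SS^\top]\succeq B^{-1}I$ and $E[\sigma^2(S)\mid A=0,X]\ge B^{-1}$.

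**Our contribution.**

- *Efficiency bounds.* Section 3 derives the information bound $V_I$ of $\mathcal M_d'$ and a robust bound $V_R\ge V_I$. It identifies the local minimax variance for every pair of smoothness indices, including the boundary case. When $V_I<V_R$, Wald intervals based on an efficient estimator have worst-case coverage tending to zero over rough neighborhoods.
- *Estimation.* Section 4 gives an efficient quadruply robust (EQR) estimator. Its intervals are uniformly valid over $\mathcal M_{\rm MQR}$. It attains $V_R$ at every nondegenerate law at which only the fourth scenario holds.

## 2 Background and Related Works

Tchetgen Tchetgen and Shpitser (2012) derived the nonparametric efficiency bound for $\theta$ and a triply robust estimator that attains it when all working models are correct. Chan et al. (2016) attain that bound by calibration under smoothness conditions. Qi and Zhang (2026) prove that their model quadruply robust (MQR) estimator is asymptotically normal over $\mathcal M_{\rm MQR}$, also in high dimensions. They do not study optimality under misspecification.

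For fixed coefficients, each of the three older scenarios is a set of conditional moment restrictions, for which efficiency theory is well developed (Chamberlain, 1987; Ai and Chen, 2012). The fourth scenario is different, because its restriction on $q$ is nonlinear in the observed law. Without covariates it reduces to the density ratio model of Qin (1998).

Ritov and Bickel (1990) showed that information bounds can be unattainable, and Robins and Ritov (1997) argued for an asymptotic theory based on uniform performance. Amari and Kawanabe (1997) showed that the best unbiased estimating function can lose information relative to the efficient score. Young and Shah (2024) study efficiency within a uniformly consistent class of estimators in semiparametric regression. Our bound $V_R$ belongs to this line of thought, and we prove that it binds all estimators. Recent structure-agnostic analyses, such as Gu et al. (2026) and Liu, Mukherjee and Robins (2026), address the bias caused by nuisance error for other functionals.

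Our lower bound uses random-sign mixtures in the manner of Robins et al. (2009), where the threshold $k/2$ governs the rate of convergence. Here the rate is $N^{-1/2}$ on both sides of the threshold, and only the constant changes. Above the threshold we use the series statistic of Donald and Newey (1994); see also Newey and Robins (2018). The EQR estimator uses estimated optimal instruments (Newey, 1990) and residual checks of the type studied by Stute (1997).

## 3 Efficiency Bounds in the Fourth Scenario

### 3.1 Two bounds

**A linear description of the model.** Let $F(\cdot\mid x)$ be the law of $(M,Y)$ obtained by drawing $M$ given $(A=0,X=x)$ and then $Y$ given $(A=1,X=x,M)$. Write $\langle f\rangle=\int f\,dF(\cdot\mid X)$, which is a function of $X$. Define
$$G_\eta=\big(e^{-\beta^\top S}-1,\ (M-\Phi^\top X)^\top,\ Y-t^\top X\big)^\top .$$
We drop the subscript at the true $\eta$. A superscript "$-$" deletes the last entry of a vector, and $G^+=(1,G^\top)^\top$.

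A law in $\mathcal M_d'$ corresponds to a quadruple $(P_X,\pi,F,\eta)$ satisfying
$$\langle G_\eta\rangle=0.\tag{3.1}$$
Given $X$, untreated mediators follow the $M$-marginal of $F$, and treated pairs $(M,Y)$ follow $rF$.

**Assumption 2 (Nondegeneracy).** $P\in\mathcal M_d'$, the vector $Z$ has a bounded Lebesgue density, and $\langle GG^\top\rangle\succeq B^{-1}I$.

This excludes $q\equiv1$ and mediators with fewer than $d_2+2$ support points.

**The robust bound.** By (3.1), the vector
$$\psi_\eta=\big((1-A)G_\eta^{-\top},\ Aq_\beta G_\eta^\top\big)^\top$$
has mean zero given $(A,X)$. Set
$$D(X)=-E[\partial_\eta\psi\mid X],\qquad\Omega(X)=E[\psi\psi^\top\mid X],\qquad J=E[D^\top\Omega^{-1}D].$$
For a direction $\dot\eta=(\dot\beta,\dot\Phi,\dot t)$, define $c$ by $c^\top\dot\eta=\dot t^\top E[X]$. Call a bounded instrument $b(X)$ *valid* if $E[D^\top b]=c$. Among valid instruments, $E[b^\top\Omega b]$ is minimized by $b_R=\Omega^{-1}DJ^{-1}c$. Define
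$$\phi_R=\tau-\theta+b_R^\top\psi,\qquad V_R=E[\phi_R^2]=\operatorname{Var}(\tau)+c^\top J^{-1}c .$$

**The information bound.** For a direction $\dot\eta$, put $z=\dot\beta^\top S$ and
$$\Xi(X)\dot\eta=-\langle\partial_\eta G\rangle\dot\eta=\big(\langle rz\rangle,\ (\dot\Phi^\top X)^\top,\ \dot t^\top X\big)^\top .$$
Let $H$ be $G^+$ with $Y$ replaced by $\mu$, let $e$ be the last coordinate vector, and let $\omega=1-\pi+\pi r$. Note that $p=\pi r/\omega$. Define $\Lambda(X)$, $\Delta(X)$ and the symmetric matrix $\mathcal I$ by
$$\Lambda=\Big\langle\frac{HH^\top}{\omega}\Big\rangle+\frac{\langle q\sigma^2\rangle}{\pi}ee^\top,\qquad \Delta\dot\eta=\binom{0}{\Xi\dot\eta}-\langle pzH\rangle,$$
$$\dot\eta^\top\mathcal I\dot\eta=E[p(1-p)z^2]+E[(\Delta\dot\eta)^\top\Lambda^{-1}\Delta\dot\eta].$$
Each direction determines
$$\lambda=\Lambda^{-1}\Delta\dot\eta,\qquad v=e^\top\lambda,\qquad h=pz+\lambda^\top H/\omega .\tag{3.2}$$

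**Theorem 3.1 (The information bound).** Let Assumptions 1 and 2 hold. Then $J$ and $\mathcal I$ are positive definite. With $\dot\eta=\mathcal I^{-1}c$ in (3.2), the efficient influence function of $\theta$ in $\mathcal M_d'$ is
$$\phi_I=\tau-\theta+h-Az+\frac{Avq}{\pi}(Y-\mu).$$
Its variance is $V_I=\operatorname{Var}(\tau)+c^\top\mathcal I^{-1}c$.

**Theorem 3.2 (The gap).** Let Assumptions 1 and 2 hold. Then $V_R-V_I=E[(\phi_R-\phi_I)^2]$. This difference is positive if, for almost every $x$,
$$\mu(x,\cdot)\notin\operatorname{span}\{1,\,M,\,r,\,rM,\,r^2\}\quad\text{in }L_2\{F(\cdot\mid x)\}.$$

Consider Example 2 of Qi and Zhang, with bounded outcome noise in place of Gaussian noise. There $\mu$ is quadratic and $r$ is exponential in a continuous scalar mediator. Hence $V_I<V_R$ in the example that motivates the fourth scenario.

### 3.2 The local minimax variance

Let $\|\cdot\|_s$ be the Hölder norm of order $s$ in the covariates. For $s=0$, it is the supremum norm on measurable functions. Let $\mathcal N_{\alpha,\gamma}(\rho)$ consist of the laws $P'\in\mathcal M_d'$ with
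$$|\eta'-\eta|+\Big\|\frac{dP'_X}{dP_X}-1\Big\|_0+\|\pi'-\pi\|_\alpha+\sup_{m,y}\Big\|\frac{dF'}{dF}(m,y\mid\cdot)-1\Big\|_\gamma\le\rho .$$
The case $\alpha=\gamma=0$ matches the model of Qi and Zhang, which imposes no smoothness. Define
$$\mathcal R_N(\rho,L)=\inf_{\hat\theta}\ \sup_{P'\in\mathcal N_{\alpha,\gamma}(\rho)}E'\min\{N(\hat\theta-\theta')^2,L\}.$$

**Assumption 3 (Smooth center).** $F(\cdot\mid x)$ has a density, bounded away from zero, with respect to a fixed probability measure. This density and $\pi$ have covariate derivatives of every order, each bounded uniformly in $(x,m,y)$.

**Theorem 3.3 (Exact local minimax variance).** Let Assumptions 1 and 2 hold, and let $\alpha,\gamma\ge0$. Unless $\alpha=\gamma=0$, let Assumption 3 hold as well. Then
$$\lim_{L\to\infty}\lim_{\rho\to0}\liminf_{N\to\infty}\mathcal R_N(\rho,L)=\begin{cases}V_R,&\alpha+\gamma<k/2,\\ V_I,&\alpha+\gamma\ge k/2.\end{cases}$$
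The same holds with $\limsup$ in place of $\liminf$.

The following identity explains the gap. Suppose that $F_0$ and $F_1$ both satisfy (3.1) for the same $\eta$, and put
$$\pi_\pm=\pi\pm\delta\pi(1-\pi),\qquad F_\pm=\pi F_1+(1-\pi)F_0\pm(F_1-F_0)/\delta .$$
Then $F_\pm$ also satisfy (3.1), and
$$\tfrac12\sum_\pm\pi_\pm F_\pm=\pi F_1,\qquad\tfrac12\sum_\pm(1-\pi_\pm)F_\pm=(1-\pi)F_0 .$$
A law in $\mathcal M_d'$ that alternates rapidly between the two signs therefore resembles a law whose two arms have separate kernels. Only the restrictions $E[\psi\mid X]=0$ survive. Untreated mediators can then be used only through $M$ and $1/q$.

**Corollary 3.1 (Efficiency prevents uniform validity).** In the setting of Theorem 3.3, let $\alpha=\gamma<k/4$ and $V_I<V_R$. Suppose that, under $P$, $\hat\theta$ is asymptotically linear with influence function $\phi_I$ and $\hat s$ converges in probability to a constant. Then, for every $\rho>0$,
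$$\inf_{P'\in\mathcal N_{\alpha,\gamma}(\rho)}P'\big(|\hat\theta-\theta'|\le\hat s/\sqrt N\big)\to0 .$$

## 4 Efficient Quadruply Robust Estimation

### 4.1 An efficient quadruply robust estimator

**A family containing MQR.** Let $w_a=1+e^{-\beta_a^\top X}$ and $w_b=1+e^{\beta_b^\top X}$, and let $\mathbb P$ denote a sample mean. Let $\tilde\nu=(\tilde\beta_a,\tilde\beta_b,\tilde\eta)$ solve
$$\mathbb P[(Aw_a-1)X]=0,\quad \mathbb P[\{(1-A)w_b-1\}X]=0,\quad\mathbb P[\{Aw_aq_\beta-(1-A)w_b\}S]=0,\tag{4.1}$$
$$\mathbb P[(1-A)X(M-\Phi^\top X)^\top]=0,\qquad\mathbb P[Aw_aq_\beta(Y-t^\top X)X]=0.\tag{4.2}$$
Write these equations as $\mathbb P\Psi_\nu=0$, and set $\tilde\nu=0$ if they have no unique solution. For an instrument $b$, put $\vartheta_\nu=t^\top X+b^\top\psi_\eta$ and $\hat\theta(b)=\mathbb P\vartheta_{\tilde\nu}$. Its variance estimate $\hat V$ is the sample variance of
$$\vartheta_{\tilde\nu}-(\mathbb P\partial_\nu\vartheta_{\tilde\nu})(\mathbb P\partial_\nu\Psi_{\tilde\nu})^{-1}\Psi_{\tilde\nu}.$$

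Equations (4.1) are the first-order conditions for the three calibration losses of Qi and Zhang. They cancel every regression term in the MQR score and leave $\mathbb P[A\tilde w_a\tilde qY]=\hat\theta(0)$. Thus $\hat\theta(0)$ is MQR without penalties or sample splitting. We write $V_{\rm MQR}$ for its asymptotic variance.

**Choosing the instrument.** The added term has mean zero throughout $\mathcal M_d'$, but it can be biased in the other scenarios. In each of those, $\pi$ is logistic or $\mu$ is linear. We therefore add the term only after a small pilot sample has rejected both models.

**Algorithm 1 (The EQR estimator).**

1. Set aside $n=\lceil\sqrt N\rceil$ pilot observations. On these, solve (4.1)–(4.2), and regress $Y$ on $S$ among the treated to obtain $\tilde\beta_\mu$.
2. On the pilot sample, compute
$$\sup_x\big|\mathbb P[(A-1/\tilde w_a)1\{X\le x\}]\big|,\qquad\sup_s\big|\mathbb P[A(Y-\tilde\beta_\mu^\top S)1\{S\le s\}]\big| .$$
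If either is at most $n^{-1/4}$, set $\hat b=0$ and go to Step 4.
3. Divide $[-1,1]^k$ into $\lfloor n^{1/(2k)}\rfloor^k$ equal cubes. Let $\hat D$ and $\hat\Omega$ be the pilot averages of $-\partial_\eta\psi_{\tilde\eta}$ and $\psi_{\tilde\eta}\psi_{\tilde\eta}^\top$ within cubes, with value zero in empty cubes. Set
$$\hat J=\mathbb P[\hat D^\top\hat\Omega^{-1}\hat D],\qquad\hat b=\hat\Omega^{-1}\hat D\hat J^{-1}\hat c .$$
Here $\hat c$ uses the pilot mean of $X$, and eigenvalues below $1/\log N$ are raised to that level before each inversion.
4. On the remaining observations, return $\hat\theta_{\rm EQR}=\hat\theta(\hat b)$ and $\hat V$.

### 4.2 Theoretical properties of the EQR estimator

**Theorem 4.1 (Robust inference).** Let $P_N\in\mathcal M_{\rm MQR}$ be any sequence satisfying Assumption 1 with a common $B$. Then
$$(N/\hat V)^{1/2}\{\hat\theta_{\rm EQR}-\theta(P_N)\}\rightsquigarrow\mathcal N(0,1).$$

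Assumption 2 is not needed here, so the result covers $q\equiv1$ and binary mediators.

**Theorem 4.2 (Optimality).** Let $P$ satisfy Assumptions 1 and 2. Then $V_R\le V_{\rm MQR}$. Suppose also that $\pi$ is not logistic and $\mu$ is not linear. Then, for all $\rho_N\to0$ and $P_N\in\mathcal N_{0,0}(\rho_N)$,
$$\sqrt N\{\hat\theta_{\rm EQR}-\theta(P_N)\}\rightsquigarrow\mathcal N(0,V_R),\qquad\hat V\to_pV_R .$$

The extra condition says exactly that $P$ lies in none of the other three scenarios. At such laws, Theorem 3.3 shows that EQR is locally minimax whenever $\alpha+\gamma<k/2$.

## 5 Numerical Examples

When the covariates are irrelevant at $P$, all three variances follow from one formula.

**Proposition 5.1.** Let Assumptions 1 and 2 hold, with $Z$ centered and independent of $(A,M,Y)$. For a space $\mathcal H$ of functions of $M$, let
$$V(\mathcal H)=\frac{\langle q\sigma^2\rangle}{\pi}+\min_f\Big\{\frac{\langle q(\mu-f)^2\rangle}{\pi}+\frac{\langle(f-\theta)^2\rangle}{1-\pi}\Big\},$$
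where the minimum is over $f\in\mathcal H$ with $\langle\mu-f\rangle=0$ and $\langle(\mu-f)M\rangle=0$. Then
$$V_I=V(L_2),\qquad V_R=V(\operatorname{span}\{1,M,r\}),\qquad V_{\rm MQR}=V(\operatorname{span}\{1,M\}).$$

Let $Z$ be uniform. Let $M$ be uniform on $\{0,1,2,3\}$ among the untreated, with $r=(4/15)2^M$, and let treated outcomes be $\mu(M)\pm\sigma$ with equal probabilities. For $\pi=1/2$ and $\sigma=1$, the formula gives the following values.

| $\mu(0),\dots,\mu(3)$ | $V_I$ | $V_R$ | $V_{\rm MQR}$ |
|---|---|---|---|
| $1,-1,-1,1$ | 4.74 | 4.93 | 7.03 |
| $-1,3,-3,1$ | 9.18 | 17.47 | 18.28 |

In the first row, most of the excess variance of MQR can be removed. In the second, most of it is unavoidable without smoothness.

Both ratios are unbounded. Take $\sigma^2=\pi\to0$.

- For the second row, the choice $f=\mu$ gives $V_I=O(1)$. Since $\mu\notin\operatorname{span}\{1,M,r\}$, $V_R$ is of order $1/\pi$.
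- For $\mu=r$, the choice $f=r$ gives $V_R=O(1)$. Since $r$ is not affine, $V_{\rm MQR}$ is of order $1/\pi$.

The three variances are continuous in the function $\pi$ under the supremum norm. Adding a sufficiently small multiple of $Z_1^2$ to $\pi$ therefore gives the same conclusions at laws where only the fourth scenario holds.

## 6 Discussion

In the fourth scenario, root-$N$ inference needs no smoothness. When $V_I<V_R$, uniformly efficient inference needs $\alpha+\gamma\ge k/2$. An analyst who leaves the propensity score and the mediator law otherwise unrestricted should use $V_R$ as the benchmark.

Our results assume bounded variables and fixed dimensions, so they do not replace the high-dimensional theory of Qi and Zhang. The estimator used to attain $V_I$ depends on the center $P$ and serves only to identify the minimax value. We have not determined the minimax variance at $q\equiv1$, or over the whole union at laws where several scenarios meet.

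## References

Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. *J. Econometrics* 170, 442–457.

Amari, S. and Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli* 3, 29–54.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chan, K. C. G., Imai, K., Yam, S. C. P. and Zhang, Z. (2016). Efficient nonparametric estimation of causal mediation effects. arXiv:1601.03501.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

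Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58, 809–837.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Qi, Z. and Zhang, Y. (2026). Quadruply robust methods for causal mediation analysis. arXiv:2601.22592.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85, 619–630.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

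Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* 25, 613–641.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40, 1816–1845.

Young, E. H. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

---

# Supplementary Material

**Notation.** Constants $C$ do not depend on $N$ and may vary between lines. A subscript $N$ marks a quantity computed under $P_N$. We write $E_F[\cdot\mid S]$ for integration over $Y$ under $F$. Under Assumption 3, the functions $\mu,\sigma^2,p,b_R,\lambda$ and $h$ have bounded covariate derivatives of every order, because all denominators and inverted matrices are bounded below.

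## A.1 Auxiliary lemmas

**Lemma A.1 (Paths).** Let Assumptions 1 and 2 hold. Let $a(S,Y)$ be bounded, with
$$\langle a\rangle=0,\qquad\langle aG\rangle=\Xi\dot\eta .\tag{A.1}$$
For small $|\varepsilon|$, there are functions $\kappa_\varepsilon=1+\varepsilon a+O(\varepsilon^2)$ such that $\kappa_\varepsilon F$ is a probability kernel satisfying (3.1) at $\eta_\varepsilon=\eta+\varepsilon\dot\eta$. They have bounded $\varepsilon$-derivatives of every order. If Assumption 3 holds and $a$ has bounded covariate derivatives of every order, the mixed derivatives are bounded as well.

**Lemma A.2 (Expansions).** Let $P_N$ satisfy Assumption 1 with a common $B$, and let $b_N$ be nonrandom. Suppose that either

(a) $P_N\in\mathcal M_{\rm MQR}$ and $b_N=0$, or

(b) $P_N\in\mathcal M_d'$ and $\|b_N\|_0\le(\log N)^3$.

Then $\hat\theta(b_N)-\theta_N=\mathbb P\phi_N+o_p(N^{-1/2})$, where $\phi_N$ has mean zero and variance $V_N\ge1/C$. Moreover, $\hat V/V_N\to_p1$ and $(N/V_N)^{1/2}\mathbb P\phi_N\rightsquigarrow\mathcal N(0,1)$. In case (b),
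$$\phi_N=\tau_N-\theta_N+b_N^{\sharp\top}\psi_{\eta_N},\qquad b_N^\sharp=b_N+\Gamma_N^\top(c_N-E_N[D_N^\top b_N]),$$
where $\Gamma_N(X)$ is uniformly bounded and $b_N^\sharp$ is valid under $P_N$.

**Lemma A.3 (van Trees inequality; Gill and Levit, 1995).** Let $P_\varepsilon$ have densities that are bounded away from zero and have a bounded continuous $\varepsilon$-derivative. Let $i(\varepsilon)$ be the Fisher information, and let $\theta_\varepsilon$ be continuously differentiable. Let $w$ be a continuously differentiable density on a compact interval that vanishes at the endpoints. Every estimator based on $N$ observations satisfies
$$\int E_\varepsilon(\hat\theta-\theta_\varepsilon)^2w\,d\varepsilon\ge\frac{(\int\partial_\varepsilon\theta_\varepsilon\,w\,d\varepsilon)^2}{N\int i\,w\,d\varepsilon+\int (w')^2/w\,d\varepsilon}.$$

## A.2 Proofs of the results in Section 3.1

**Proof of Theorem 3.1.** Direct calculation gives
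$$\Omega=\operatorname{diag}\{(1-\pi)\langle G^-G^{-\top}\rangle,\ \pi\langle qGG^\top\rangle\},\qquad D\dot\eta=\binom{(1-\pi)(\Xi\dot\eta)^-}{\pi(\Xi\dot\eta-\langle zG\rangle)}.\tag{A.2}$$
Thus $\Omega\succeq I/C$. Suppose that $D\dot\eta=0$ almost surely. Then $\dot\Phi^\top X=0$, $\langle rz\rangle=0$ and $\langle z(M-m)\rangle=0$. The last equation forces the mediator block of $\dot\beta$ to vanish, so $z=\langle rz\rangle=0$. The last row then gives $\dot t^\top X=0$. Hence $\dot\eta=0$, and $J$ is positive definite.

Next, $\Lambda\succeq\langle G^+G^{+\top}\rangle/C\succeq I/C$. If $\dot\eta^\top\mathcal I\dot\eta=0$, then $z=0$ and $\Xi\dot\eta=0$. Hence $\mathcal I$ is positive definite too.

Consider a regular submodel along which $\eta$ has derivative $\dot\eta'$ and $F$ has score $a'$. Differentiating (3.1) shows that $(a',\dot\eta')$ satisfies (A.1). With $z'=\dot\beta'^\top S$, the observed score and the derivative of $\theta$ are
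$$s=s_0(A,X)+A(a'-z')+(1-A)E_F[a'\mid S],\qquad\dot\theta=E[(\tau-\theta)s_0]+c^\top\dot\eta'.$$
Here $s_0$ is the score of $(A,X)$, and $s-s_0$ has mean zero given $(A,X)$.

For any direction $\dot\eta$, use (3.2) to define $a=h+vq(Y-\mu)/\pi$. Then $\langle aG^+\rangle=\langle pzH\rangle+\Lambda\lambda$, so (A.1) holds. By Lemma A.1, every direction is realized by a submodel. Taking $\dot\eta=\mathcal I^{-1}c$ and $s_0=\tau-\theta$ shows that
$$\phi_I=\tau-\theta+A(a-z)+(1-A)h$$
is a score.

Since $\omega p=\pi r$, we have
$$\pi r(a-z)+(1-\pi)h=\lambda^\top G^+,\qquad \pi r(h-z)=p\lambda^\top H-\pi r(1-p)z.\tag{A.3}$$
Therefore
$$\begin{aligned}E[\phi_Is]-E[(\tau-\theta)s_0]&=E\langle\pi r(a-z)(a'-z')+(1-\pi)ha'\rangle\\&=E\langle\lambda^\top G^+a'\rangle-E\langle\pi r(h-z)z'\rangle\\&=E[\lambda^\top\Delta\dot\eta']+E[p(1-p)zz']=\dot\eta^\top\mathcal I\dot\eta'=c^\top\dot\eta'.\end{aligned}$$
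Thus $\phi_I$ is both a gradient and a score, so it is the efficient influence function. Taking $s=\phi_I$ gives its variance. ∎

We record a second form of $\phi_I$. By (A.1), $\langle r(a-z)\rangle=\langle h\rangle=0$. Applying $\langle\cdot\rangle$ to (A.3) shows that the first entry of $\lambda$ is zero. If $\lambda_G$ denotes the remaining entries, then
$$\phi_I=\tau-\theta+\frac{Aq}{\pi}\{\lambda_G^\top G-(1-\pi)h\}+(1-A)h.\tag{A.4}$$

**Proof of Theorem 3.2.** Differentiating $E[\psi\mid X]=0$ gives $E[\psi s\mid X]=D\dot\eta'$. Hence $\tau-\theta+b^\top\psi$ is a gradient exactly when $b$ is valid. In particular, $E[\phi_R\phi_I]=V_I$, which proves the identity.

Suppose that $\phi_R=\phi_I$. On $A=0$, this says that $h$ is a linear combination of $G^-$ for almost every $x$. Since $\omega h=\pi rz+\lambda^\top H$, it follows that $v(x)\mu(x,\cdot)$ lies in the stated span. Now take $\dot\eta'$ to be the intercept direction of $t$ in $\dot\eta^\top\mathcal I\dot\eta'=c^\top\dot\eta'$. This gives $E[v]=1$. Hence $v\ne0$ with positive probability, contradicting the hypothesis. ∎

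## A.3 Proofs of the results in Section 3.2

**Proof of Theorem 3.3.** In Steps 1–3, assume $\alpha+\gamma<k/2$. Fix $T>0$ and $\iota\in(0,1)$, and let $|\varepsilon|\le T/\sqrt N$.

*Step 1: a separate path for each arm.* Take $\dot\eta=J^{-1}c$, and split $b_R=(b_0^\top,b_1^\top)^\top$ according to the blocks of $\psi$. Put
$$a_1=z+q\,b_1^\top G,\qquad a_0=b_0^\top G^-+\frac{\dot t^\top X-\langle Yb_0^\top G^-\rangle}{\langle\sigma^2\rangle}(Y-\mu).$$
The equation $\Omega b_R=D\dot\eta$ and (A.2) give $\langle a_jG\rangle=\Xi\dot\eta$ for $j=0,1$. Also $\langle a_0\rangle=0$, and
$$\langle a_1\rangle=\langle ra_1\rangle-\langle(r-1)a_1\rangle=\langle rz\rangle-\langle rz\rangle=0.$$
Let $\kappa_{0,\varepsilon}$ and $\kappa_{1,\varepsilon}$ be the paths from Lemma A.1. Set
$$\bar\kappa_\varepsilon=\pi\kappa_{1,\varepsilon}+(1-\pi)\kappa_{0,\varepsilon},\qquad l_\varepsilon=(\kappa_{1,\varepsilon}-\kappa_{0,\varepsilon})/\varepsilon .$$
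The function $l_\varepsilon$ extends smoothly to $\varepsilon=0$, and $\langle l_\varepsilon G^+_{\eta_\varepsilon}\rangle=0$.

*Step 2: oscillating laws.* Divide the covariate space into $K\asymp N\log N$ equal cubes. Choose a smooth bump with values in $[0,1]$ that vanishes near the boundary of a cube and equals one except on a fraction $\iota$ of its volume. Let $\chi_j$ be its rescaled copy on cube $j$.

For signs $\xi_j$, let $u=\sum_j\xi_j\chi_j$. Then $u^2$ does not depend on the signs, and $\|u\|_s\le CK^{s/k}$. Put
$$\delta=N^{-1/4+|\alpha-\gamma|/(2k)},\qquad(\delta_1,\delta_2)=\begin{cases}(\delta,\varepsilon/\delta),&\alpha\le\gamma,\\(\varepsilon/\delta,\delta),&\alpha>\gamma.\end{cases}$$
Then $|\varepsilon|/\delta\le T\delta$, and
$$|\delta_1|K^{\alpha/k}+|\delta_2|K^{\gamma/k}\le CN^{-1/4+(\alpha+\gamma)/(2k)}\log N\to0.\tag{A.5}$$

Define $P_{\varepsilon,\xi}$ by the quadruple
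$$\big(\{1+\varepsilon(\tau-\theta)\}P_X,\ \ \pi+\delta_1u\pi(1-\pi),\ \ (\bar\kappa_\varepsilon+\delta_2ul_\varepsilon)F,\ \ \eta_\varepsilon\big).$$
It satisfies (3.1) exactly. By (A.5), for each $\rho>0$ all these laws lie in $\mathcal N_{\alpha,\gamma}(\rho)$ once $N$ is large. The target $\theta_\varepsilon$ does not depend on $\xi$, and its derivative at zero is $\operatorname{Var}(\tau)+c^\top\dot\eta=V_R$.

*Step 3: comparison laws.* Let $r_\varepsilon=e^{-\beta_\varepsilon^\top S}$ and
$$R_\varepsilon=A(r_\varepsilon/r)\bar\kappa_\varepsilon+(1-A)E_F[\bar\kappa_\varepsilon\mid S].$$
Define $Q_\varepsilon$ in the same way, with $l_\varepsilon$ in place of $\bar\kappa_\varepsilon$. Under $P$ and given $(A,X)$, their means are one and zero respectively. Relative to $P$, the conditional density of $P_{\varepsilon,\xi}$ given $X$ is
$$\{1+\delta_1u(A-\pi)\}(R_\varepsilon+\delta_2uQ_\varepsilon)=\bar R_\varepsilon+u\{\delta U_{1,\varepsilon}+(\varepsilon/\delta)U_{2,\varepsilon}\}.$$
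Here $\bar R_\varepsilon=R_\varepsilon+\varepsilon u^2(A-\pi)Q_\varepsilon$, and $U_{1,\varepsilon},U_{2,\varepsilon}$ are $(A-\pi)R_\varepsilon$ and $Q_\varepsilon$ in the appropriate order.

Let $P^*_{\varepsilon,\xi}$ have the same covariate law, but conditional density $\bar R_\varepsilon+u\delta U_{1,\varepsilon}$. This is a probability law for large $N$. It need not belong to the model.

Average the $N$-sample laws of each family over independent fair signs, and condition on the covariates. Both mixtures factor over cubes. In a cube with $n_j$ observations, the density of the first mixture is
$$\sum_{|I|\text{ even}}\ \prod_{i\notin I}\bar R_\varepsilon(W_i)\prod_{i\in I}\chi_j(X_i)\{\delta U_{1,\varepsilon}+(\varepsilon/\delta)U_{2,\varepsilon}\}(W_i),$$
where $I$ ranges over subsets of those observations. The density of the second is obtained by deleting $U_{2,\varepsilon}$.

The two densities agree if $n_j\le1$. Otherwise, each monomial in their difference contains one factor of order $\varepsilon/\delta$ and another of order at most $\delta$. The difference is therefore bounded by $C^{n_j}|\varepsilon|$. Both densities are at least $2^{-n_j}$, so their squared Hellinger distance is at most $C^{n_j}\varepsilon^21\{n_j\ge2\}$.

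Each $n_j$ is binomial with success probability at most $C/K$, and $N/K\to0$. Hence
$$E[C^{n_j}1\{n_j\ge2\}]\le E[n_j(n_j-1)C^{n_j}]=O(N^2/K^2).$$
Squared Hellinger distance is subadditive over products. Summing over cubes shows that the squared distance between the two mixtures is
$$O(\varepsilon^2N^2/K)=O(1/\log N),\tag{A.6}$$
uniformly in $\varepsilon$.

Where $u^2=1$, we have
$$\bar R_\varepsilon=A(r_\varepsilon/r)\kappa_{1,\varepsilon}+(1-A)E_F[\kappa_{0,\varepsilon}\mid S].$$
Its derivative at zero is $b_R^\top\psi$. Elsewhere that derivative is bounded independently of $T$ and $\iota$. Since $\delta\to0$, the Fisher information of $\varepsilon\mapsto P^*_{\varepsilon,\xi}$ is at most $V_R+C_0\iota+o(1)$, uniformly in $\varepsilon$ and $\xi$. The constant $C_0$ does not depend on $T$ or $\iota$.

*Step 4: lower bounds.* Projecting an estimator onto the range of $\theta_\varepsilon$ cannot increase its loss on these laws. For $L$ large enough, depending only on $T$ and $P$, the truncation is then inactive. By (A.6), replacing $P_{\varepsilon,\xi}$ by $P^*_{\varepsilon,\xi}$ changes the sign-averaged risk by $o(1)$.

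For each $\xi$, apply Lemma A.3 with the squared-cosine prior on $[-T/\sqrt N,T/\sqrt N]$, whose information is less than $10N/T^2$. For every $\rho>0$, we obtain
$$\liminf_N\mathcal R_N(\rho,L)\ge\frac{V_R^2}{V_R+C_0\iota+10/T^2}.$$
Letting $\iota\to0$ and $T\to\infty$ proves the lower bound $V_R$.

For arbitrary $(\alpha,\gamma)$, use instead the path with score $\phi_I$ from the proof of Theorem 3.1. It lies in $\mathcal N_{\alpha,\gamma}(\rho)$ for small $|\varepsilon|$. The same application of Lemma A.3 gives the lower bound $V_I$.

*Step 5: upper bounds.* The loss is bounded and continuous. By a diagonal argument, an upper bound $V$ follows if, for each sequence $\rho_N\to0$, some estimator satisfies $\sqrt N(\hat\theta-\theta_N)\rightsquigarrow\mathcal N(0,V)$ along all $P_N\in\mathcal N_{\alpha,\gamma}(\rho_N)$. Such laws eventually satisfy Assumption 1 with constant $2B$.

For $V_R$, take $\hat\theta(b_R)$. Lemma A.2 applies, and $b_N^\sharp\to b_R$ uniformly.

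Now let $\alpha+\gamma\ge k/2$. With $h$, $\lambda_G$ and $\pi$ taken from the center $P$, put
$$b_I=(0,\lambda_G^\top/\pi)^\top,\qquad Y^\circ_\beta=-(1-A+Aq_\beta)h/\pi .$$
Then (A.4) reads $\phi_I=\tau-\theta+b_I^\top\psi+(A-\pi)Y_\beta^\circ$. Under $P_N$,
$$E_N[Y^\circ_{\beta_N}\mid A,X]=\zeta_N(X):=-\langle h(dF_N/dF-1)\rangle/\pi .$$
This mean does not depend on $A$, and $\|\zeta_N\|_\gamma\le C\rho_N$.

Take $K\asymp N\max(\rho_N,1/\log N)$ equal cubes. Identify functions with their vectors of sample values, and write $|\cdot|_N=N^{-1/2}|\cdot|$. Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree $\lceil\max(\alpha,\gamma)\rceil$, and let $\Pi^\perp=I-\Pi$. Define
$$\check\theta=\hat\theta(b_I)+N^{-1}A^\top\Pi^\perp Y^\circ_{\tilde\beta}.$$

Taylor approximation on each cube gives
$$|\Pi^\perp\pi_N|_N\le CK^{-\alpha/k},\qquad|\Pi^\perp\zeta_N|_N\le C\rho_NK^{-\gamma/k}.$$
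The first norm tends to zero even if $\alpha=0$, because $\pi_N$ converges uniformly to the smooth function $\pi$. Put $A^c=A-\pi_N$ and $Y^c=Y^\circ_{\beta_N}-\zeta_N$. Then
$$A^\top\Pi^\perp Y^\circ_{\beta_N}=A^{c\top}Y^c-A^{c\top}\Pi Y^c+\pi_N^\top\Pi^\perp Y^c+A^{c\top}\Pi^\perp\zeta_N+\pi_N^\top\Pi^\perp\zeta_N .$$

Since $E_N[Y^c\mid A,X]=0$ and $E_N[A^c\mid X]=0$, the three middle terms have mean zero. The variance of the first of them is at most $CE_N|\Pi A^c|^2\le CK=o(N)$. The other two have variance $o(N)$ by the approximation bounds. The last term is at most $CN\rho_NK^{-1/2}\le C(N\rho_N)^{1/2}$. Thus only $A^{c\top}Y^c$ contributes at order $\sqrt N$.

The same bounds give $|\Pi^\perp A-A^c|_N\to_p0$. The proof of Lemma A.2 gives $\tilde\eta-\eta_N=O_p(N^{-1/2})$. A Taylor expansion therefore yields
$$\check\theta-\theta_N=\mathbb P[\tau_N-\theta_N+b_I^\top\psi_{\eta_N}+A^cY^c]+d_*^\top(\tilde\eta-\eta_N)+o_p(N^{-1/2}),$$
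where $d_*=c-E[D^\top b_I]+E[(A-\pi)\nabla_\eta Y_\beta^\circ]$.

It remains to show that $d_*=0$. Along any submodel that keeps $\pi$ fixed, the function $t^\top X+b_I^\top\psi_\eta+(A-\pi)Y^\circ_\beta$, evaluated at the current $\eta$, has mean equal to the current $\theta$. Differentiation gives $d_*^\top\dot\eta'+E[\phi_Is]=\dot\theta$. Since $\phi_I$ is a gradient and every direction is realized, $d_*=0$.

The remaining summand is centered and converges uniformly to $\phi_I$. The central limit theorem for bounded triangular arrays completes the proof. ∎

**Proof of Corollary 3.1.** Use the construction above with $\varepsilon=T/\sqrt N$. Here $\delta=N^{-1/4}$. Let $\bar P_\varepsilon$ have density $\{1+\varepsilon(\tau-\theta)\}\bar R_\varepsilon$ relative to $P$. Each nonempty even subset in Step 3 now contributes a factor $O(N^{-1/2})$. The argument for (A.6) therefore shows that the mixture of the $P_{\varepsilon,\xi}^N$ is within $o(1)$ of $\bar P_\varepsilon^N$ in total variation.

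We have $d\bar P_\varepsilon/dP=1+\varepsilon s_N+O(\varepsilon^2)$, where $s_N$ is bounded and $E[(s_N-\phi_R)^2]\le C\iota$ with $C$ independent of $\iota$. Pass to a subsequence along which $E[s_N^2]$ and $E[\phi_Is_N]$ converge. By Le Cam's third lemma, $\sqrt N(\hat\theta-\theta_\varepsilon)$ is asymptotically normal under $\bar P_\varepsilon$, with variance $V_I$ and mean $T(\lim E[\phi_Is_N]-V_R)$.

For small $\iota$, this mean is at most $-T(V_R-V_I)/2$. By contiguity, the limit of $\hat s$ is unchanged. The infimum of the coverage is at most its average over signs, and letting $T\to\infty$ proves the claim. ∎

## A.4 Proofs of the results in Section 4.2

**Proof of Theorem 4.1.** Passing to subsequences, we may assume that all $P_N$ belong to one scenario.

In the first three scenarios, $\pi_N$ is logistic or $\mu_N$ is linear. The corresponding pilot fit is root-$n$ consistent for the true coefficient. The maximal inequality for bounded VC classes shows that the corresponding statistic in Step 2 of the algorithm is $O_p(n^{-1/2})$. Hence $\hat b=0$ with probability tending to one, and Lemma A.2(a) applies.

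In the fourth scenario, the pilot estimate is bounded with probability tending to one. On that event, $\|\hat b\|_0\le C(\log N)^2$. Lemma A.2(b) holds for arbitrary sequences, and hence uniformly over such instruments. Conditioning on the pilot sample gives the result, since $(N-n)/N\to1$. ∎

**Proof of Theorem 4.2.** Lemma A.2(b) with $b_N=0$ shows that the influence function of MQR corresponds to a valid instrument. Hence $V_R\le V_{\rm MQR}$.

Under the additional conditions, the two pilot statistics converge to their population versions under $P$. Both limits are positive, because a signed measure that vanishes on all lower orthants is zero. Thus Step 3 of the algorithm is used with probability tending to one.

Let $\bar D_N$ and $\bar\Omega_N$ be the population averages within the $K_n\le\sqrt n$ cubes. For a bounded variable, the empirical cube averages have expected squared $L_2$ error $O(K_n/n)$. Replacing $\eta_N$ by its pilot estimate adds a uniform error $O_p(n^{-1/2})$. Hence
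$$\|\hat D-\bar D_N\|_{L_2}+\|\hat\Omega-\bar\Omega_N\|_{L_2}=O_p(n^{-1/4}).$$

Since $\bar\Omega_N\succeq I/C$, the modified inverse satisfies
$$|\hat\Omega^{-1}-\bar\Omega_N^{-1}|\le C(\log N)|\hat\Omega-\bar\Omega_N| .$$
Indeed, the eigenvalue floor is inactive when the two matrices are close, and otherwise both inverses have norm $O(\log N)$.

Also, $D_N\to D$ and $\Omega_N\to\Omega$ uniformly. Cube averaging is an $L_2$ contraction and the cubes shrink. Approximation by continuous functions therefore gives $\bar D_N\to D$ and $\bar\Omega_N\to\Omega$ in $L_2(P_X)$.

Because $\hat D$ is bounded with probability tending to one, it follows that $\hat\Omega^{-1}\hat D\to_p\Omega^{-1}D$ in $L_2$. Replacing empirical cube frequencies by probabilities changes $\hat J$ by $O_p(n^{-1/4}\log N)$, so $\hat J\to_pJ$. Thus $\hat b\to_pb_R$ in $L_2$, and the same holds for $\hat b^\sharp$. Conditionally on the pilot sample, Lemma A.2(b) applies with $V_N\to_pV_R$. ∎

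## A.5 Proof of the result in Section 5

**Proof of Proposition 5.1.** Independence and centering make $J$ and $\mathcal I$ block diagonal, with the coefficients of $Z$ forming one block. The vector $c$ vanishes on that block. Hence $b_R$ and $\lambda$ are constant, and $h$ depends only on $M$.

Consider all functions of the form (A.4) with constant $\lambda_G$ and with $h=h(M)$ satisfying $\langle h\rangle=0$. This class contains $\phi_I$. Its members with $h\in\operatorname{span}(G^-)$ are exactly the functions $b^\top\psi$ with constant $b$, and these include $\phi_R$. The inner product of a member with a score is
$$E[\lambda_G^\top\Xi\dot\eta']-E\langle\{\lambda_G^\top G-(1-\pi)h\}z'\rangle .$$

Equate this to $c^\top\dot\eta'$. The intercept directions of $t$, $\Phi$ and $\beta$ give $\lambda_G^\top G=Y-\theta$. With $f=\theta+(1-\pi)h$, the mediator directions of $\beta$ give $\langle(\mu-f)M\rangle=0$. The other directions impose nothing. The gradients in this class are therefore
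$$\phi_f=\frac{Aq(Y-f)}{\pi}+\frac{(1-A)(f-\theta)}{1-\pi},$$
with $f$ subject to the stated constraints. Minimizing $E[\phi_f^2]$ gives the formulas for $V_I$ and $V_R$.

For affine $f$, equations (4.1) give
$$\hat\theta(0)-\theta=\mathbb P[A\tilde w_a\tilde q(Y-f)+(1-A)\tilde w_b(f-\theta)].$$
Take the unique affine $f$ that satisfies the constraints. The expected derivative of the summand in $(\beta_a,\beta_b,\beta)$ then vanishes. Hence the influence function of MQR is $\phi_f$. ∎

## A.6 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** With $e_1$ the first coordinate vector, put
$$\kappa_\varepsilon=1+\varepsilon a+G^{+\top}\langle G^+_{\eta_\varepsilon}G^{+\top}\rangle^{-1}\{e_1-\langle(1+\varepsilon a)G^+_{\eta_\varepsilon}\rangle\}.$$
For small $|\varepsilon|$, the inverse is uniformly bounded by Assumption 2. By construction, $\langle\kappa_\varepsilon G^+_{\eta_\varepsilon}\rangle=e_1$. By (A.1), the expression in braces and its first derivative vanish at zero. Positivity and the derivative bounds follow from the formula. ∎

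**Proof of Lemma A.2.** *Expansion of $\tilde\nu$.* Given the preceding blocks, each equation in (4.1) is the first-order condition of a convex loss. Its population objective has the form
$$E[w_1\exp(y^\top U)-w_2\,y^\top U],$$
with $U\in\{-X,X,S\}$ and weights $w_1,w_2\in[1/C,C]$. Assumption 1 gives $E|y^\top U|\ge|y|/C$, so this objective is at least $|y|/C-C$. Its minimizer is therefore uniformly bounded. Its Hessian is uniformly positive definite on bounded sets. Equations (4.2) are least-squares problems with the same two properties.

Thus the population root $\nu_N$ is bounded, and the block triangular Jacobian has a bounded inverse. All estimating functions and their derivatives are bounded on bounded parameter sets. Convexity gives consistency block by block, and Taylor expansion gives
$$\tilde\nu-\nu_N=-(E_N\partial_\nu\Psi)^{-1}\mathbb P\Psi_{\nu_N}+O_p(N^{-1}).\tag{A.7}$$

*Centering.* At the population root, $t^\top E[X]=E[Aw_aq_\beta Y]$. If $\mu$ is linear, the third equation in (4.1) turns this into $E[(1-A)w_b\tau]$. This equals $\theta$ when $\pi$ is logistic or $\tau$ is linear. In $\mathcal M_c''$, we have $w_a=1/\pi$ and $q_\beta=q$, which again gives $\theta$.

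In $\mathcal M_d'$, the true $\eta$ solves the population equations. For the third equation, this follows from
$$E[\{\pi w_a-(1-\pi)w_b\}(X^\top,m^\top)]=0,$$
which holds because $m$ is linear. There $E[b_N^\top\psi]=0$ as well.

Expanding $\mathbb P\vartheta_{\tilde\nu}$ with (A.7) now gives the linear representation. The function $\phi_N$ is bounded by $C(\log N)^3$, and the remainder is $O_p\{(\log N)^3/N\}$.

*The form in case (b).* Given the first two equations in (4.1), the third is equivalent to
$$\mathbb P[Aw_a(q_\beta-1)X]=0,\qquad\mathbb P[\{Aw_aq_\beta-(1-A)w_b\}(M-\Phi^\top X)]=0 .$$
This linear transformation of the equations and its inverse are both bounded. Together with (4.2), the new equations have the form $\mathbb P[\Upsilon(X;\beta_a,\beta_b)\psi_\eta]=0$ for a bounded matrix $\Upsilon$. Their expected derivative in $(\beta_a,\beta_b)$ is zero, since $E_N[\psi\mid X]=0$. Hence
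$$\tilde\eta-\eta_N=\mathbb P[\Gamma_N\psi]+O_p(N^{-1}),\qquad\Gamma_N=(E_N[\Upsilon D_N])^{-1}\Upsilon .$$
This gives the stated $b_N^\sharp$. It is valid because $E_N[\Gamma_ND_N]=I$.

*Variance.* In case (a), the part of $\phi_N$ orthogonal to all functions of $(A,S)$ is $Aw_aq_\beta(Y-\mu)$. In case (b), it is $Aq\,b^\sharp_{\rm last}(X)(Y-\mu)$, and validity gives $E[\pi b^\sharp_{\rm last}]=1$. In both cases, Assumption 1 yields $V_N\ge1/C$.

Lyapunov's theorem now gives asymptotic normality. Chebyshev's inequality and (A.7) give $\hat V-V_N=O_p\{(\log N)^6N^{-1/2}\}$, which proves consistency of the variance estimate. ∎
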